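# Generalization Analysis for Contrastive Ensembles: A Sharp Trade-off Between Encoders and Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for deep contrastive representation learning contain a factor $\sqrt{\log k}$, where $k$ is the number of negative samples. When negatives are found by optimization, as in adversarial training, $\log k$ is as large as the input dimension. We determine how this cost trades against the size of the model.

Train $M$ encoders on random halves of the data, by any algorithm, and concatenate their outputs. For the hinge, logistic, InfoNCE and ramp losses, $\log k$ is then replaced by $(\log k)/M$. For arbitrary $\ell^\infty$-Lipschitz losses it is replaced by $(\log k)/\sqrt M$. The bounds hold for every $M$ and have no additive Monte Carlo term. Up to logarithms of the sample size, the width and $M$, both rates are sharp, the first already for a single neuron. For the hinge loss in the latent class model, the first rate is also minimax optimal among all methods that combine $M$ encoders from a class with given covering numbers. In particular, a single encoder cannot in general avoid $\log k$, while about $\log k$ encoders can.

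## 1 Introduction

In Contrastive Representation Learning (CRL), a learner receives $n$ tuples $z_j=(x_j,x_j^+,x_{j1}^-,\dots,x_{jk}^-)$. It seeks an encoder $f$ under which each anchor $x_j$ resembles its positive sample more than any of its negatives. Performance on the sample is measured by

$$\widehat L_{\rm un}(f)=\frac1n\sum_{j=1}^n\ell\Big(\big\{f(x_j)^\top(f(x_j^+)-f(x_{ji}^-))\big\}_{i=1}^k\Big).$$

Standard choices are the hinge loss $\ell(v)=\max\{0,1-\min_iv_i\}$ and the logistic loss $\ell(v)=\log(1+\sum_ie^{-v_i})$.

A central question is what the negatives cost. The bound of Arora et al. (2019) grows like $\sqrt k$, and Lei et al. (2023) reduced this to logarithmic factors. Hieu et al. (2025) covered the network class on an auxiliary dataset containing all $nk$ triplets. Their bound is of order $\kappa\sqrt{\log k/n}$ up to other logarithms, where $\kappa$ is a spectral complexity.

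The remaining logarithm is harmless when $k$ is polynomial in $n$. But the hardest negative can be searched for without listing the candidates. If it ranges over the perturbations of an image in $\mathbb R^{d_0}$, or over strings of length $d_0$, then $\log k$ is of order $d_0$. The bound then loses its independence of the dimension.

In this work, we show that this cost is real, and that it can be paid in model size instead of data. For ensembles of $M$ encoders, the optimal number of tuples needed to reach excess risk $\varepsilon$ is

$$\tilde\Theta\left(\frac{\kappa^2}{\varepsilon^2}\Big(1+\frac{\log k}{M}\Big)\right).$$

Neither of the usual analyses gives this rate. Uniform convergence cannot, because the class of ensembles contains every single encoder. Comparing a finite ensemble with its infinite limit adds an error of order $\sqrt{\log k/M}$, which does not decrease with $n$. We show instead that the other $M-1$ members smooth the loss seen by any one member. That member can then be covered, roughly, on only $k^{1/M}$ negatives per tuple.

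## 2 Related Work

Whiteley (2026) and Li et al. (2026) prove bounds for InfoNCE-type losses that remain stable as $k$ grows. Like the parameter-counting bound of Hieu et al. (2025), these rely on covering the parameter space. Alon et al. (2024) study embeddings of finite sets, where their upper and lower bounds differ by $\log(k+1)$. Adversarial CRL is analyzed by Zou and Liu (2023) and Ghanooni et al. (2024). The discretization of perturbation sets in our Corollary 2 follows Mustafa et al. (2022).

Bagging is due to Breiman (1996). Soloff et al. (2024) prove that it stabilizes arbitrary algorithms, and treat finite ensembles through an additive Monte Carlo term.

The closest work concerns robust binary classification, where proper learning can fail (Montasser et al., 2019). Montasser (2026) shows that bagged robust empirical risk minimizers need a sample size only linear in the VC dimension, and that the number of minimizers must depend on the dual VC dimension. Hanneke and Shaeiri (2026) obtain the optimal rates through binomial bagging. The idea that bagging can remove the cost of a maximum inside the loss belongs to these works. Our contribution is the rate at each finite ensemble size, for real-valued classes and for losses that need not be convex.

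Our lower bounds give each hypothesis private points on which it fails, as in Feldman (2016) and Montasser et al. (2019). Theorem 4 also borrows from the majority attack of Blum and Hardt (2015).

## 3 Problem Formulation

The tuples $\mathcal S=(z_1,\dots,z_n)$ are i.i.d., and $n,k\ge2$. Let $\mathcal F$ be a uniformly bounded class of encoders. For $f\in\mathcal F$, define

$$h_f(x,x^+,x^-)=f(x)^\top(f(x^+)-f(x^-)),\qquad \mathcal H=\{h_f:f\in\mathcal F\}.$$

Let $v_f(z)\in\mathbb R^k$ list the values of $h_f$ on the $k$ triplets of $z$. The population risk is $L_{\rm un}(f)=\mathbb E\,\ell(v_f(z))$.

Our upper bounds allow any distribution of tuples. Our minimax lower bound uses the *latent class model* in the form given by Hieu et al. (2025). There, a class $c$ is drawn from a prior $\rho$, the points $x,x^+$ are drawn independently from $\mathcal D_c$, and the negatives are drawn independently from the mixture $\bar{\mathcal D}_c$ of the other classes.

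**Definition 1 (Ensemble).** An *$M$-ensemble* is a concatenation $F=(\sqrt{\lambda_1}f_1,\dots,\sqrt{\lambda_M}f_M)$, where $f_m\in\mathcal F$, $\lambda_m\ge0$ and $\sum_m\lambda_m=1$. It satisfies $v_F=\sum_m\lambda_mv_{f_m}$.

**Definition 2 (Bagged encoder).** A *base learner* $\mathsf A$ maps a dataset and a random seed $\omega$, drawn from a finite set, to an element of $\mathcal F$. Independently for $m=1,\dots,M$, keep each tuple of $\mathcal S$ with probability $1/2$ and run $\mathsf A$ on the result with a fresh seed, obtaining $f_m$. The *bagged encoder* is $\widehat F=M^{-1/2}(f_1,\dots,f_M)$.

We call $\mathsf A$ an *$\alpha$-minimizer* if its output always has empirical risk within $\alpha$ of the infimum over $\mathcal F$ on the dataset it receives.

## 4 Main Results

### 4.1 Contributions

1. **Basic bound (Theorem 1).** For the usual contrastive losses, $M$ encoders divide $\log k$ by $M$.
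2. **General losses (Theorem 2).** For every $\ell^\infty$-Lipschitz loss, they divide it by $\sqrt M$.
3. **Lower bounds (Theorems 3 and 4).** No method of selecting and weighting $M$ encoders improves on the first rate. For bagging, both exponents of $M$ are sharp.

| Reference | Encoders | Loss | Factor due to $k$ | Lower bound |
|---|---|---|---|---|
| Arora et al. (2019) | $1$ | Lipschitz | $\sqrt k$ | – |
| Lei et al. (2023) | $1$ | $\ell^\infty$-Lipschitz | $\operatorname{polylog}k$ | – |
| Hieu et al. (2025) | $1$ | $\ell^\infty$-Lipschitz | $\sqrt{\log k}$ | Theorems 3, 4(a) |
| Theorem 1 | $M$ | convex or witnessed | $\sqrt{1+\log k/M}$ | Theorems 3, 4(a) |
| Theorem 2 | $M$ | $\ell^\infty$-Lipschitz | $\sqrt{1+\log k/\sqrt M}$ | Theorem 4(b) |

*Table 1: Dependence on the number of negatives, omitting logarithms of $n$, $M$ and the width.*

### 4.2 Notations

The letters $c,C$ denote positive absolute constants. We write $\mathcal N(\mathcal H,\gamma,L_\infty(T))$ for the covering number in the uniform norm on a finite set $T$ of triplets.

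**Definition 3 (Complexity).** The class $\mathcal F$ has *complexity* $(\kappa,W)$, where $W\ge1$, if $|h-h'|\le\kappa$ for all $h,h'\in\mathcal H$ and

$$\log\mathcal N(\mathcal H,\gamma,L_\infty(T))\le\frac{\kappa^2}{\gamma^2}\log\frac{2W|T|\kappa}{\gamma}$$

for all nonempty finite $T$ and all $0<\gamma\le\kappa$.

Norm-bounded networks of width $W$ satisfy this condition (Section 4.6). For $1\le\mu\le M$, put

$$H_\mu=\log\frac{2nWM}{\mu}+\frac{\log(2\mu)}{\mu}\log k .$$

The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithms of $n$, $W$ and $M$, but never of $k$.

### 4.3 Basic Bound

**Definition 4 (Witnessed loss).** A loss is *$\eta$-witnessed* if there is a measurable map $\pi$ from $\mathbb R^k$ to probability vectors on $[k]$ such that, for all $v,v'$,

$$|\ell(v)-\ell(v')|\le\eta\sum_{i=1}^k\big(\pi_i(v)+\pi_i(v')\big)|v_i-v_i'|.$$

This is a variant of the weighted Lipschitz condition used with Talagrand's (1995) convex distance. A convex loss that is $\eta$-Lipschitz for $\ell^\infty$ is $\eta$-witnessed, because its subgradients have $\ell^1$ norm at most $\eta$. This covers the hinge, logistic and InfoNCE losses. The property survives composition with a $1$-Lipschitz scalar function, so it also covers ramp and clipped losses.

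**Theorem 1.** *Let $\mathcal F$ have complexity $(\kappa,W)$ and let $\ell$ be $\eta$-witnessed. For every base learner and every $M\ge1$,*

$$\Big|\mathbb E\big[L_{\rm un}(\widehat F)-\widehat L_{\rm un}(\widehat F)\big]\Big|\le C\,\frac{\eta\kappa\log n}{\sqrt n}\sqrt{\log(2nW)+\frac{\log(2M)}{M}\log k}.\tag{1}$$

*If moreover $\ell$ is convex and the base learner is an $\alpha$-minimizer, then $\mathbb EL_{\rm un}(\widehat F)-\inf_{f\in\mathcal F}L_{\rm un}(f)$ is at most $\alpha$ plus the right side of (1).*

At $M=1$, this is the rate of Hieu et al. (2025). Once $M$ is of order $\log k\log\log k$, the bound is free of $k$, whatever the sample size. The first statement assumes nothing about optimization, so it applies to gradient descent constrained to $\mathcal F$.

### 4.4 General Lipschitz Losses

**Theorem 2.** *Let $\mathcal F$ have complexity $(\kappa,W)$ and let $\ell$ be any loss that is $\eta$-Lipschitz for $\ell^\infty$. For every base learner and every $M\ge1$,*

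$$\Big|\mathbb E\big[L_{\rm un}(\widehat F)-\widehat L_{\rm un}(\widehat F)\big]\Big|\le C\,\frac{\eta\kappa\log n}{\sqrt n}\sqrt{\log(2nWM)+\frac{\log(2M)}{\sqrt M}\log k}.$$

**Remark 1.** The proofs use only that each example determines $k$ points at which $\mathcal H$ is evaluated, and that the ensemble averages the resulting scores. Both theorems therefore hold for arbitrary lists of $k$ triplets. They also hold for averaged margins in multi-class and structured prediction.

### 4.5 Lower Bounds

The first lower bound applies to every learning method.

**Theorem 3.** *Let $D,M\ge1$ be integers and suppose $k\ge(CD\log n)^3$. There is a class $\mathcal F$ of complexity $(12\sqrt D,2M)$ with the following property. For every learner that outputs an $M$-ensemble $F$, there is a latent class model in which, for the hinge loss,*

$$\mathbb EL_{\rm un}(F)-\min_{f\in\mathcal F}L_{\rm un}(f)\ge c\min\left\{1,\sqrt{\frac Dn\Big(1+\frac{\log k}M\Big)}\right\}.$$

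The second shows that Theorem 1 is sharp for networks, and that the weaker exponent in Theorem 2 is necessary.

**Theorem 4.** *Let $D,M\ge1$ be integers with $n\ge CDM\log k$ and $\log k\ge C\sqrt M\log n$. In each case below, there are a distribution of tuples and a base learner for which $\mathbb E[L_{\rm un}(\widehat F)-\widehat L_{\rm un}(\widehat F)]$ has the stated lower bound.*

*(a) For the hinge loss and the neurons $x\mapsto\max\{0,w^\top x\}$ with $\|w\|_2^2\le2\sqrt D$ and $\|x\|_2\le1$, which have complexity $(C\sqrt D,1)$, it is at least*

$$c\sqrt{\frac{D\log k}{nM}}.$$

*(b) For some loss that is $1$-Lipschitz for $\ell^\infty$ and some class of complexity $(2\sqrt D,16\sqrt M)$, it is at least*

$$c\sqrt{\frac{D\log k}{n\sqrt M}}.$$

### 4.6 Deep Networks and Adversarial Tuples

Let $\mathcal X$ be the ball of radius $B_x$ in $\mathbb R^{d_0}$. Let $\mathcal F_{\mathcal A}$ consist of the networks $\sigma_L(A^{(L)}\cdots\sigma_1(A^{(1)}x))$ with fixed layer widths at most $W$ and

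$$\|A^{(l)}\|_\sigma\le s_l,\qquad\|(A^{(l)}-A_0^{(l)})^\top\|_{2,1}\le a_l.$$

Here $\|\cdot\|_\sigma$ is the spectral norm and the $A_0^{(l)}$ are fixed reference matrices. Each $\sigma_l$ is $\rho_l$-Lipschitz with $\sigma_l(0)=0$. Set

$$P=\prod_{l=1}^L\rho_ls_l,\qquad\kappa_{\mathcal A}=B_x^2P^2\Big[\sum_{l=1}^L(a_l/s_l)^{2/3}\Big]^{3/2}.$$

**Corollary 1.** *The class $\mathcal F_{\mathcal A}$ has complexity $(C\kappa_{\mathcal A},W)$, so Theorems 1 and 2 apply to it.*

The bagged encoder is itself a network of depth $L$ and width at most $MW$.

Now give each point $x$ an arbitrary nonempty perturbation set $U(x)\subset\mathcal X$. The adversarial loss of a tuple is the supremum of its loss over simultaneous perturbations of its entries. Let $L_{\rm adv}$ be the corresponding risk, with the usual measurability assumptions.

**Corollary 2.** *Let $\ell$ be convex and $\eta$-Lipschitz for $\ell^\infty$, and let the base learner be an $\alpha$-minimizer of the adversarial loss over $\mathcal F_{\mathcal A}$. Then*

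$$\mathbb EL_{\rm adv}(\widehat F)-\inf_{\mathcal F_{\mathcal A}}L_{\rm adv}\le\alpha+\tilde{\mathcal O}\left(\frac{\eta\kappa_{\mathcal A}}{\sqrt n}\sqrt{1+\frac{d_0+\log k}M}\right)+\frac{16\eta B_x^2P^2}n.$$

## 5 Conclusion and Further Works

The statistical cost of $k$ negatives is governed by $(\log k)/M$ for the usual losses, and by $(\log k)/\sqrt M$ for bagging with general Lipschitz losses. Two questions remain. Our guarantees hold in expectation, and it would be useful to have high-probability bounds for a single run. Also, the class in Theorem 3 is specially constructed. For networks, we have shown that the bound on the generalization gap is sharp, but the best possible excess risk might fall faster with $M$.

## A Random Covers of the Auxiliary Dataset

In Appendices A–C we rescale the scores and the loss so that $\kappa=\eta=1$. We encode a subsample by $\epsilon\in\{\pm1\}^n$, where $\epsilon_j=1$ means that $z_j$ is kept. For $\gamma>0$, write

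$$[u]_\gamma=u^2\,\mathbf 1\{|u|>\gamma\}.$$

A random partition $\mathcal Q$ of $\{\pm1\}^n$ defines a *resampled pair* $(\epsilon,\epsilon')$. Draw $\mathcal Q$, draw $\epsilon$ uniformly and independently, and draw $\epsilon'$ uniformly from the cell containing $\epsilon$. This pair is exchangeable and has uniform marginals.

**Lemma 1.** *Fix functions $h_\epsilon\in\mathcal H$ indexed by $\epsilon\in\{\pm1\}^n$, a set $T$ of at most $nk$ triplets, $\gamma\in[1/n,1]$ and $\mu\in[1,M]$. Put $\beta=(\log k)/\mu$. There is a random partition with at most $\exp(CH_\mu/\gamma^2)$ cells whose resampled pair satisfies*

$$\mathbb E\exp\Big(\frac\beta{\gamma^2}\big[h_\epsilon(t)-h_{\epsilon'}(t)\big]_\gamma\Big)\le1+\frac{8\beta\mu}M\qquad\text{for every }t\in T.\tag{2}$$

*For $\gamma=1$, the trivial partition suffices.*

*Proof.* The last claim follows from $|h-h'|\le1$.

There are finitely many partitions and finitely many points of $T$. By the minimax theorem, it is enough to fix a distribution $p$ on $T$ and find one partition of the stated size for which (2) holds on average over $t\sim p$.

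Let $I=\lceil\log_4\mu\rceil$, $u_i=2^i\gamma$, and

$$\delta_i=\frac\mu M\,8^{-i}e^{-4^{i+1}\beta}.$$

For $0\le i<I$, consider the at most $4^n$ sets $\{t:|h_\epsilon(t)-h_{\epsilon'}(t)|>u_i\}$. A sample of $\lceil2n/\delta_i\rceil$ points from $p$ misses a given set of mass above $\delta_i$ with probability at most $e^{-2n}$. Since $4^ne^{-2n}<1$, some $T_i\subset T$ with $|T_i|\le3n/\delta_i$ meets all of these sets that have mass above $\delta_i$. Put $T_I=T$.

For each $i\le I$, use a $(u_i/2)$-cover to partition the cube into cells of $L_\infty(T_i)$-diameter at most $u_i$. If $u_i\ge1$, use a single cell. Let $\mathcal Q$ be the common refinement.

Suppose that $\epsilon,\epsilon'$ share a cell, and write $\Delta=h_\epsilon-h_{\epsilon'}$. Then $|\Delta|\le u_I$ on $T$, and $p(|\Delta|>u_i)\le\delta_i$ for $i<I$. Using $1-e^{-x}\le x$, we obtain

$$\mathbb E_{t\sim p}\,e^{\beta[\Delta(t)]_\gamma/\gamma^2}\le1+\sum_{i<I}\delta_i\big(e^{4^{i+1}\beta}-1\big)\le1+\frac{\beta\mu}M\sum_{i\ge0}8^{-i}4^{i+1}=1+\frac{8\beta\mu}M.$$

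It remains to count the cells. Definition 3 gives

$$\log|\mathcal Q|\le\frac4{\gamma^2}\sum_{i=0}^I4^{-i}\log(4Wn|T_i|).$$

For $i<I$ we have $\log|T_i|\le\log(3nM/\mu)+i\log8+4^{i+1}\beta$. For $i=I$ we have $|T_I|\le nk$ and $4^{-I}\log k\le\beta$. The sum is therefore at most $C\log(2nWM/\mu)+4(I+1)\beta\le CH_\mu$. ∎

## B Smoothing by the Other Members

Let $(X_m,X_m')$, $m\le M$, be i.i.d. copies of a bounded exchangeable pair of vectors in $\mathbb R^k$. Define

$$\Delta^m=X_m-X_m',\qquad V=\max_{i\le k}\sum_{m=1}^M[\Delta_i^m]_\gamma,\qquad\psi(x)=M\,\mathbb E\,\ell\Big(\frac{x+X_2+\dots+X_M}M\Big).$$

The function $\psi$ is the loss as seen by one member. The two exponents of $M$ arise in the next lemma.

**Lemma 2.** *The quantity $\mathbb E(\psi(X_1)-\psi(X_1'))^2$ is at most*

*(a) $4\gamma^2+4\,\mathbb EV/M$, if $\ell$ is $1$-witnessed;*

*(b) $2\gamma^2+16\,\mathbb EV/\sqrt M$, if $\ell$ is $1$-Lipschitz for $\ell^\infty$.*

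*Proof.* (a) Let $\bar X$ be the mean of the $X_m$, and let $\bar X'$ be the same mean with $X_1'$ in place of $X_1$. Definition 4 gives

$$|\psi(X_1)-\psi(X_1')|\le\mathbb E\Big[\sum_i\big(\pi_i(\bar X)+\pi_i(\bar X')\big)|\Delta_i^1|\ \Big|\ X_1,X_1'\Big].$$

Apply Jensen's inequality, then exchangeability of the first pair, then symmetry among the $M$ pairs:

$$\mathbb E(\psi(X_1)-\psi(X_1'))^2\le4\,\mathbb E\sum_i\pi_i(\bar X)(\Delta_i^1)^2=4\,\mathbb E\sum_i\pi_i(\bar X)\frac1M\sum_m(\Delta_i^m)^2.$$

For every $i$, the inner average is at most $\gamma^2+V/M$.

(b) Condition on all the pairs. For $\xi\in\{\pm1\}^M$, select $X_m$ when $\xi_m=1$ and $X_m'$ otherwise. Let $\Phi(\xi)$ be $M$ times the loss of the mean of the selected vectors. Put $b_m=\mathbb E_\xi[\xi_m\Phi(\xi)]$, with $\xi$ uniform. Since $X_m$ and $X_m'$ have the same law,

$$\psi(X_1)-\psi(X_1')=2\,\mathbb E[b_1\mid X_1,X_1'].$$

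By Jensen's inequality and symmetry, the quantity to be bounded is at most $(4/M)\,\mathbb E\sum_mb_m^2$.

By Cauchy–Schwarz, changing $q$ coordinates of $\xi$ changes $\Phi$ by at most $q\gamma+\sqrt{qV}$. Fix $U\subset[M]$ of size $s$. Let $N$ count the $m\in U$ with $\xi_m=\operatorname{sign}b_m$, taking $\operatorname{sign}0=1$, and put $\phi(a)=\mathbb E_\xi[\Phi\mid N=a]$. Uniform subsets of $U$ of sizes $a$ and $a'$ can be coupled so that one contains the other. Hence

$$|\phi(a)-\phi(a')|\le\gamma|a-a'|+\sqrt{V|a-a'|}.$$

If $N'$ is an independent copy of $N$, then $\mathbb E(N-N')^2=s/2$. Therefore

$$\sum_{m\in U}|b_m|=\mathbb E[(2N-s)\phi(N)]=\mathbb E[(N-N')(\phi(N)-\phi(N'))]\le\frac{\gamma s}2+\sqrt V\,s^{3/4}.$$

It follows that the $s$-th largest of the $|b_m|$ is at most $\gamma/2+\sqrt Vs^{-1/4}$. Squaring and summing over $s$ gives $\sum_mb_m^2\le M\gamma^2/2+4V\sqrt M$. ∎

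## C Proofs of Theorems 1 and 2

Take $\mu=M$ for witnessed losses and $\mu=\sqrt M$ for general Lipschitz losses.

Fix a dataset $\mathcal S$ and arbitrary test tuples $z_1',\dots,z_n'$. Let $f_{\epsilon,\omega}$ be the output of the base learner on subsample $\epsilon$ with seed $\omega$, and put $v_j(\epsilon,\omega)=v_{f_{\epsilon,\omega}}(z_j')$.

For $\tau\in[-1,1]$, let $P_{j,\tau}$ be the law of $v_j$ when $\epsilon_j$ has mean $\tau$ and the other signs remain uniform. Define

$$G_j(\tau)=\mathbb E\,\ell\Big(\frac1M\sum_mX_m\Big),\qquad X_1,\dots,X_M\ \text{i.i.d. from }P_{j,\tau}.$$

Thus $\tau=0$ is the actual algorithm. At $\tau=-1$ no member sees $z_j$, and at $\tau=1$ every member does.

**Proposition 1.** *For every dataset and all test tuples,*

$$\frac1n\sum_{j=1}^n\int_{-1}^1|G_j'(\tau)|\,d\tau\le\Gamma:=C\log n\sqrt{H_\mu/n}.$$

*Proof.* Fix $|\tau|<1$. Let $\psi_j$ be the function $\psi$ of Appendix B for the law $P_{j,\tau}$. This law is affine in $\tau$, so differentiating the product measure gives

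$$G_j'(\tau)=\mathbb E\big[\epsilon_j\,\psi_j(v_j(\epsilon,\omega))\big],$$

where $\epsilon$ is uniform. Put $Y_j=\pm\psi_j(v_j(\epsilon,\omega))$, with fixed signs chosen so that $\sum_j|G_j'(\tau)|=\mathbb E\langle\epsilon,Y\rangle$.

**1. One scale.** Let $T$ consist of the triplets of the test tuples, and let $\gamma\in[1/n,1]$. For each seed $\omega$, apply Lemma 1 to the functions $h_{f_{\epsilon,\omega}}$.

Fix $j$ and construct a pair $(X,X')$ as follows.

- With probability $1-|\tau|$, draw $\omega$ and its resampled pair, and take $(v_j(\epsilon,\omega),v_j(\epsilon',\omega))$.
- Otherwise, draw $X=X'$ from $P_{j,\operatorname{sign}\tau}$.

This pair is exchangeable with marginals $P_{j,\tau}$, and each coordinate of $X-X'$ satisfies the bound (2). For $M$ independent copies, Jensen's inequality gives

$$\mathbb EV\le\frac{\gamma^2}\beta\log\Big(k\Big(1+\frac{8\beta\mu}M\Big)^M\Big)\le9\mu\gamma^2.$$

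For our choice of $\mu$, Lemma 2 yields $\mathbb E(\psi_j(X)-\psi_j(X'))^2\le146\gamma^2$. Consequently,

$$\mathbb E\|Y(\epsilon,\omega)-Y(\epsilon',\omega)\|_2^2\le\frac{146\,n\gamma^2}{1-|\tau|}.\tag{3}$$

**2. Chaining.** Let $R=\lfloor\log_2n\rfloor$. Given $\omega$, draw the partitions $\mathcal Q_r$ for $\gamma=2^{-r}$, $0\le r\le R$, independently of each other and of $\epsilon$. The partition $\mathcal Q_0$ is trivial.

Let $Y^{(r)}$ be the conditional expectation of $Y$ given the seed, all the partitions, and the cells of $\epsilon$ in $\mathcal Q_0,\dots,\mathcal Q_r$. The left side of (3) is twice an expected conditional variance, and further conditioning can only reduce it. Hence

$$\mathbb E\|Y-Y^{(r)}\|_2^2\le\frac{73\,n\,4^{-r}}{1-|\tau|}.\tag{4}$$

By orthogonality, the same bound holds for $\mathbb E\|Y^{(r+1)}-Y^{(r)}\|_2^2$.

For a unit vector $y$ we have $\mathbb Ee^{\langle\epsilon,y\rangle^2/4}\le\sqrt2$. So any $K$ unit vectors satisfy $\mathbb E\max_y\langle\epsilon,y\rangle^2\le4\log(\sqrt2K)$. Given the seed and the partitions, $Y^{(r+1)}-Y^{(r)}$ takes at most $\exp(CH_\mu4^r)$ values. Normalizing its nonzero values and applying Cauchy–Schwarz, we get

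$$\mathbb E\langle\epsilon,Y^{(r+1)}-Y^{(r)}\rangle\le C\sqrt{\frac{nH_\mu}{1-|\tau|}}.$$

Also $\mathbb E\langle\epsilon,Y^{(0)}\rangle=0$, and (4) gives $\mathbb E\langle\epsilon,Y-Y^{(R)}\rangle\le C/\sqrt{1-|\tau|}$. Summing these terms,

$$\sum_j|G_j'(\tau)|\le C\log n\sqrt{\frac{nH_\mu}{1-|\tau|}}.$$

Integration over $\tau$ completes the proof. ∎

*Proof of Theorems 1 and 2.* Let $z_0$ be a fresh tuple. Apply Proposition 1 twice: with $z_j'=z_j$, giving functions $G_j$, and with every $z_j'=z_0$, giving functions $G_j^0$.

At $\tau=-1$ the ensemble does not depend on $z_j$, so $\mathbb EG_j(-1)=\mathbb EG_j^0(-1)$. Moreover, $\mathbb EG_j^0(0)=\mathbb EL_{\rm un}(\widehat F)$. For every $\tau$, it follows that

$$\Big|\mathbb EL_{\rm un}(\widehat F)-\frac1n\sum_j\mathbb EG_j(\tau)\Big|\le2\Gamma.\tag{5}$$

At $\tau=0$ the average in (5) equals $\mathbb E\widehat L_{\rm un}(\widehat F)$. This proves both bounds on the gap.

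Now let $\ell$ be convex and let the base learner be an $\alpha$-minimizer. For any $f\in\mathcal F$, Jensen's inequality gives

$$\frac1n\sum_jG_j(1)\le\frac2n\,\mathbb E_{\epsilon,\omega}\sum_{j:\epsilon_j=1}\ell(v_{f_{\epsilon,\omega}}(z_j))\le\frac2n\,\mathbb E_\epsilon\sum_{j:\epsilon_j=1}\big(\ell(v_f(z_j))+\alpha\big)=\widehat L_{\rm un}(f)+\alpha.$$

Take expectations and use (5) at $\tau=1$. ∎

## D Proof of Theorem 3

We arrange that, for any $M$ encoders, some negative exposes all of their mistakes at once.

**1. The class.** Let $r=\max\{1,\lfloor\log_2k/(2M)\rfloor\}$, so that $r\ge c(1+\log k/M)$. There are at most $\sqrt k$ nonempty sets $B\subset\{\pm1\}^r$ with $|B|\le M$.

A *label* is a triple $a=(g,u,y)\in[D]\times[r]\times\{\pm1\}$. The input points are $x=(a,B,\iota)$, where $B\subset\{\pm1\}^r$ has size at most $M$ and may be empty, and $\iota\in[Q]$. The integer $Q$ will be large. For $\theta\in\{\pm1\}^{D\times r}$ with rows $\theta_g$, define

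$$f_\theta(x)=\big(1+\mathbf 1\{\theta_g\in B,\ \theta_{gu}=y\}\big)e_a+\sqrt2\,e_x,$$

where all the vectors $e_a,e_x$ are orthonormal. Triplet scores lie in $[-6,6]$.

Any $m$ points mention at most $mM$ vectors in their sets $B$, and all other values of $\theta_g$ act identically on those points. So $\mathcal H$ has at most $(1+3M|T|)^D$ restrictions to a set $T$ of triplets. The class therefore has complexity $(12\sqrt D,2M)$.

**2. The distributions.** Let $\delta=\frac12\min\{1,\sqrt{Dr/n}\}$. Given an unknown $\theta^*$, put $p_a=(1-\delta y\theta^*_{gu})/2$. There are three kinds of latent classes, and each stated weight is split equally among the classes concerned.

- For each $a$, there are $Q$ *diffuse* classes, each uniform on $\{(a,\emptyset,\iota):\iota\in[Q]\}$. Their total weight is $p_a/(4Dr)$.
- For each $a$, there are the $Q$ point masses at $(a,\emptyset,\iota)$. Their total weight is $(1-p_a)/(4Dr)$.
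- There are the point masses at all remaining points. Their total weight is $1/2$.

The marginal distribution of a point does not depend on $\theta^*$. Every class has weight at most $1/Q$, so $\bar{\mathcal D}_c$ is within $1/Q$ of this marginal in total variation. The probability that a negative equals the anchor, or that a diffuse class produces $x=x^+$, is $O(k/Q)$.

The loss is bounded. Up to errors that vanish as $Q\to\infty$, uniformly over learners, we may therefore draw negatives from the marginal and ignore these coincidences.

**3. The risk.** Consider an ensemble with members $\theta^m$ and weights $\lambda_m$. For $a=(g,u,y)$, put $q_a=\sum_m\lambda_m\mathbf 1\{\theta^m_{gu}=y\}$.

If $x=x^+$, every member has scores at least $\min_{b\in\{1,2\}}(b^2+2-2b)=1$, so the loss is zero.

In a diffuse class with label $a$, the positive similarity is $1$. The hinge loss then equals the largest negative similarity, which is at most $1+q_a$. Equality holds if some negative has label $a$ and set $B=\{\theta_g^1,\dots,\theta_g^M\}$. Such points have total mass at least $1/(4Dr\sqrt k)$. By the assumption on $k$, the probability that no negative is of this kind is at most

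$$\zeta=e^{-\sqrt k/(4Dr)}\le\delta/64.$$

Thus the risk lies in $[\Lambda-\zeta,\Lambda]$, where

$$\Lambda=\frac1{4Dr}\sum_ap_a(1+q_a)=\frac{3-\delta}8+\frac\delta{4Dr}\sum_{g,u}q_{(g,u,-\theta^*_{gu})}.$$

In particular, $f_{\theta^*}$ has risk at most $(3-\delta)/8$.

**4. Testing.** We use Assouad's argument. Flipping one entry of $\theta^*$ changes the law of the $n$ latent classes by Kullback–Leibler divergence

$$\frac n{2Dr}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}{2Dr}\le\frac38.$$

By data processing and Pinsker's inequality, the two laws of the sample are at total variation distance less than $1/2$.

The numbers $q_{(g,u,\pm1)}$ sum to one, so they define a randomized test of $\theta^*_{gu}$. For uniform $\theta^*$, its error $\mathbb Eq_{(g,u,-\theta^*_{gu})}$ is at least $1/4$. The average excess risk is therefore at least $\delta/16-\zeta-o(1)$. This exceeds $\delta/32$ for large $Q$, so some $\theta^*$ attains the stated bound. ∎

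## E Proof of Theorem 4

**1. A common construction.** The parameters $\nu\in\{1/M,1\}$ and $r\le\log_2k$ are chosen below. The assumptions ensure that $n\ge MDr$.

Seeds are uniform on $[n^5]$. An example is described by $(g,u,y)$. The cell $(g,u)$ is uniform on $[D]\times[r]$. Independently, $y=(y_\omega)_{\omega\le n^5}$ has i.i.d. entries, equal to $+1$ or $-1$ with probability $\nu/2$ each and to $0$ otherwise.

With seed $\omega$, the base learner sets $\theta_{gu}$ to the sign of the sum of $y_\omega$ over its examples in cell $(g,u)$, breaking ties towards $+1$. Say that it *errs* on $(g,u,y)$ if $\theta_{gu}y_\omega=-1$.

Condition on the $M$ seeds being distinct and on the cells of the training examples. On any one example, the members then err independently with a common probability. For a fresh example, this probability is $\nu/2$.

For a training example, let $\Sigma$ be a member's sum over the other examples of its cell. Keeping the example corrects an error exactly when $(y_\omega,\Sigma)$ is $(1,-1)$ or $(-1,0)$, and never creates one. So the error probability is

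$$\frac\nu2-\frac\nu4\,\mathbb P(\Sigma\in\{-1,0\}).$$

A sum of $m$ random signs lies in $\{-1,0\}$ with probability at least $1/(2\sqrt{m+1})$. With probability at least $1/2$, the cell contains at most $2n/(Dr)$ other examples. In that case, Jensen's inequality and $\nu n\ge Dr$ show that the error probability is at most $\nu/2-\delta$, where

$$\delta=\frac1{12}\sqrt{\frac{\nu Dr}n}.$$

In both parts below, when the seeds are distinct, the loss is a nondecreasing function $\phi$ of the number of erring members, and

$$\frac d{dp}\,\mathbb E\,\phi(\operatorname{Bin}(M,p))\ge\frac12\qquad\text{for }p\in[\nu/2-\delta,\nu/2].\tag{6}$$

The expected gap given distinct seeds is then at least $\delta/4$. Seeds collide with probability at most $n^{-3}$, and the realized losses differ by at most $1$. Since $\delta\ge1/(12n)$ and $n$ is large, the expected gap is at least $c\delta$.

It remains to realize such a loss. Let $J=[n^5]\times\{\pm1\}^r$. For an example $(g,u,y)$, put

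$$E=\{(\omega,\vartheta)\in J:\vartheta_uy_\omega=-1\}.$$

A member errs exactly when $(\omega,\theta_g)\in E$. In both parts, the positive sample is a point that identifies $(g,u,y)$ and is mapped to $0$. Lists of negatives are padded to length $k$ by repetition.

**2. Part (a).** Take $\nu=1/M$ and $r=\lfloor\frac12\log_2k\rfloor$, so that $|J|\le k$. All nonzero inputs are distinct basis vectors, and the anchor is $e_0$. The negative indexed by $i\in J$ is $e_{g,i}$ if $i\in E$, and $0$ otherwise. The base learner returns

$$w=D^{1/4}e_0+D^{-1/4}\sum_{g=1}^De_{g,(\omega,\theta_g)},\qquad\|w\|_2^2=2\sqrt D.$$

With distinct seeds and $e$ erring members, the hinge loss is $\phi(e)=1+\min\{e,1\}/M$. The derivative in (6) equals $(1-p)^{M-1}$, which is at least $1/2$. Finally, $\delta\ge c\sqrt{D\log k/(nM)}$. The complexity of the class follows from Corollary 1.

**3. Part (b).** Take $\nu=1$, $b=\lceil3\sqrt M\rceil$ and $r=\lfloor\log_2k/(4b)\rfloor$. The number of sets $B\subset J$ with $|B|\le2b$ is at most $(2n^52^r)^{2b}\le k$.

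The encoder indexed by $(\omega,\theta)$ is scalar. It maps the anchor to $1$ and each point $(g,B)$ to $\mathbf 1\{(\omega,\theta_g)\in B\}$. As in Appendix D, there are at most $(1+6b|T|)^D$ restrictions to $T$. The class therefore has complexity $(2\sqrt D,16\sqrt M)$.

Fix $J_0\subset J$ with $|J_0|=|J|/2$. The set $E$ has the same size, so for each example we can choose a permutation $\sigma$ of $J$ with $\sigma(J_0)=E$. Let the negative indexed by $B$ be $(g,\sigma(B))$. If $c_i$ counts the members with $(\omega,\theta_g)=\sigma(i)$, then

$$v_B=-\frac1M\sum_{i\in B}c_i,\qquad e=\sum_{i\in J_0}c_i.$$

Define the loss on these score vectors by

$$\phi(e)=\frac1M\min\big\{2b,\ \max\{0,\ e-\lfloor M/2\rfloor+b\}\big\}.$$

Consider two count vectors with $e\ge e'$. Let $B$ consist of $2b$ indices with $c_i>c_i'$, or of all such indices if there are fewer. The counts are integers, so

$$\|v-v'\|_\infty\ge\frac1M\min\{e-e',2b\}\ge\phi(e)-\phi(e').$$

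The loss is thus well defined and $1$-Lipschitz on the attainable vectors. McShane's extension gives a nonnegative $1$-Lipschitz loss on $\mathbb R^k$.

The derivative in (6) equals $\mathbb P(-b\le N-\lfloor M/2\rfloor<b)$, where $N\sim\operatorname{Bin}(M-1,p)$. Since $\delta\le1/(12\sqrt M)$, the mean of $N$ is within $\sqrt M$ of $\lfloor M/2\rfloor$. Its variance is at most $M/4$, so Chebyshev's inequality bounds this probability below by $3/4$. Finally, $\delta\ge c\sqrt{D\log k/(n\sqrt M)}$. ∎

## F Proofs of the Corollaries

*Proof of Corollary 1.* Hieu et al. (2025, Appendix D, Proposition 5, applied with one negative per tuple) show that

$$\log\mathcal N(\mathcal H,\gamma,L_\infty(T))\le\frac{C\kappa_{\mathcal A}^2}{\gamma^2}\log\Big(C\Big(1+\frac{\kappa_{\mathcal A}}\gamma\Big)|T|W\Big)$$

for all $\gamma>0$. This is the covering condition of Definition 3 with $\kappa=C'\kappa_{\mathcal A}$, for a sufficiently large absolute constant $C'$.

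Two admissible matrices at layer $l$ differ by at most $2a_l$ in spectral norm. Exchanging the layers one at a time gives $\|f(x)-f'(x)\|_2\le2B_xP\sum_la_l/s_l$. Since outputs have norm at most $B_xP$,

$$|h_f-h_{f'}|\le8B_x^2P^2\sum_la_l/s_l\le8\kappa_{\mathcal A}.\qquad∎$$

*Proof of Corollary 2.* Cover $\mathcal X$ by $N=(3n)^{d_0}$ balls of radius $B_x/n$. Choose one point of $U(x)$ in each ball that meets it, and repeat points to obtain a list of length $N$. Every point of $U(x)$ is within $2B_x/n$ of this list.

Members and ensembles are $P$-Lipschitz and bounded in norm by $B_xP$. Restricting the adversary to the lists therefore lowers the loss by at most $\delta=8\eta B_x^2P^2/n$.

The restricted loss is a maximum of convex functions that are $\eta$-Lipschitz for $\ell^\infty$, so it has both properties. It depends on $kN^3$ triplet scores, and the base learner is an $(\alpha+\delta)$-minimizer for it. Apply Theorem 1 and Remark 1 with $\log k+3d_0\log(3n)$ in place of $\log k$. Returning to the unrestricted adversary costs a further $\delta$. ∎
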